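# The Exact Asymptotics of Gradient Descent on a Softmax Attention Layer with Fixed Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse attention can make training ill-conditioned near a minimizer. We determine its effect on Gradient Descent (GD) from an arbitrary starting point. We consider one softmax layer with finitely many fixed keys and scores linear in the trained parameter $p$. The loss is a real analytic function of the attention probabilities, up to the boundary of the simplex. For every dataset, every initialization and every constant step size $\eta$ below the global stability threshold, we prove that either $p_t$ converges or

$$p_t=w\log t+O(\log\log t),\qquad \mathcal L(p_t)-\mathcal L_\infty\sim\frac{\|w\|^2}{\eta t},$$

where $\mathcal L_\infty$ is the limiting loss. The vector $w\ne0$ belongs to a finite set, which for the squared loss depends on the keys alone. No convexity, separability or overparameterization is needed. We also prove a finite-time bound: under stochastic GD with momentum, bounded step sizes and bounded backpropagated signals, the scores grow at most logarithmically. Hence, on almost every underparameterized student–teacher dataset with squared loss, the loss cannot decay faster than a power of $t$ for a number of steps exponential in the teacher's norm.

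## 1 Introduction

GD trains transformers much more slowly than adaptive methods, even with full batches (Kunstner et al., 2023). The manuscript *Softmax-Induced Ill-Conditioning in Transformer Models* (Anonymous) locates one cause in the softmax Jacobian. For a one-layer model, and under structural conditions on the keys and values, it shows that the Hessian at a minimizer with sparse attention is ill-conditioned. That analysis is local. Its global counterpart uses the Polyak–Łojasiewicz (PŁ) inequality and needs overparameterization and bounded weights, whereas attention becomes sparse only as the weights grow.

A second line of work follows the weights to infinity. Tarzanagh et al. (2023a;b) obtain max-margin limit directions for linear heads under geometric conditions. Vasudeva et al. (2024) obtain rates for normalized GD on nearly orthogonal tokens. Do et al. (2026) prove that every gradient flow of a definable function has a limit direction, with no rate. These results leave the following question open:

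*On arbitrary data, how fast does Gradient Descent sharpen attention, and how fast does the loss fall while it does so?*

### 1.1 Paper Contributions

We answer this question for one layer with fixed keys and scores linear in the trained parameter.

1. For analytic losses and stable constant step sizes, every GD trajectory that does not converge equals $w\log t+O(\log\log t)$, and its loss gap is asymptotic to $\|w\|^2/(\eta t)$. Only finitely many $w$ occur (Theorem 1). The order of the remainder is sharp.
2. We bound the growth of the scores at every finite time, allowing minibatches, momentum and arbitrary backpropagated signals (Theorem 2).
3. In the student–teacher model with squared loss, more examples than parameters and generic tokens, we prove a slowdown from every initialization. It lasts for a number of steps polynomial in the teacher's attention ratio (Corollary 2).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\phi$ for the softmax and $\Delta^{n-1}$ for the closed probability simplex in $\mathbb R^n$. Exponentials of vectors are taken coordinatewise. Unnumbered positive constants $c,C$ may change from line to line and never depend on time.

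## 2 Preliminaries

**Problem Setting.** Fix matrices $K_1,\dots,K_N\in\mathbb R^{n\times d}$, whose rows $k_{ij}$ are the keys. For $p\in\mathbb R^d$ let

$$a_i(p)=\phi(K_ip),\qquad \mathcal L(p)=\Phi\big(a_1(p),\dots,a_N(p);y\big).$$

The parameter $y\in\mathcal Y$ collects labels, values and frozen weights. GD is the iteration $p_{t+1}=p_t-\eta\nabla\mathcal L(p_t)$ with $\eta>0$.

**Assumption A.** *One of the following holds.*

*(A1) $\mathcal Y$ is a Euclidean space and $\Phi$ is a polynomial in $(a,y)$.*

*(A2) $\mathcal Y$ is a compact box, possibly a point, and $\Phi$ is real analytic on a neighborhood of $(\Delta^{n-1})^N\times\mathcal Y$.*

**Discussion.** With the squared loss, the tunable-token model studied by Anonymous is

$$\mathcal L(p)=\frac1{2N}\sum_{i=1}^N\big(\phi(K_ip)^\top X_iv-y_i\big)^2,\qquad K_i=X_iW. \tag{1}$$

It satisfies (A1), with $y$ listing all labels $y_i$ and all value vectors $X_iv$.

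Multi-head self-attention with merged key–query matrices also fits the setting. A score $x^\top Wz$ is linear in $W$, so we let $p$ list these matrices and let $i$ range over examples, heads and query positions. Condition (A2) allows any frozen analytic network after the layer, including GELU units and further attention layers, followed by a cross-entropy loss.

**Jacobian of the Softmax Function.** Let $J(a)=\operatorname{diag}(a)-aa^\top$. The next lemma shows that a pair of tokens affects the update only while their scores are close.

**Lemma 1.** *Write $a_{ij}=a_i(p)_j$.*

1. *For $g\in\mathbb R^n$, $\;K_i^\top J(a_i)g=\sum_{j<l}a_{ij}a_{il}(g_j-g_l)(k_{ij}-k_{il})$.*
2. *$a_{ij}a_{il}=\max(a_{ij},a_{il})^2\,e^{-|\langle k_{ij}-k_{il},p\rangle|}$.*
3. *Under Assumption A, for each $y$ there is $C$ such that for all $p,q\in\mathbb R^d$,*
$$|\langle\nabla\mathcal L(p),q\rangle|+\|\nabla^2\mathcal L(p)q\|\le C\max_{i,j,l}a_{ij}a_{il}|\langle k_{ij}-k_{il},q\rangle|.$$

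In particular $\Lambda:=\sup_p\|\nabla^2\mathcal L(p)\|$ is finite.

## 3 Main Results

We first describe the long-time behavior of GD. We then give a bound that holds at every time and apply it to the student–teacher problem.

### 3.1 Global Dynamics of Gradient Descent

The following inequality takes the place of the PŁ inequality. It holds on all of $\mathbb R^d$, for any $d$ and $N$.

**Lemma 2.** *Under Assumption A there are $A,M<\infty$, depending only on the keys, $\Phi$ and $\mathcal Y$, with the following property. For each $y$ there is a nonempty set $Z_y\subset\mathbb R$ of at most $M$ points such that*

$$\operatorname{dist}(\mathcal L(p),Z_y)\le A\|\nabla\mathcal L(p)\|\qquad\text{for all }p\in\mathbb R^d.$$

Let $\mathbb K$ be the subfield of $\mathbb R$ generated by the entries of the keys.

**Theorem 1 (Exact asymptotics).** *Under Assumption A there is a finite set $\mathcal W\subset\mathbb K^d\setminus\{0\}$, depending only on the keys, $\Phi$ and $\mathcal Y$, with the following property. Take any $y\in\mathcal Y$, any $p_0$ and any step size with $\eta\Lambda<2$. Then $\mathcal L(p_t)$ decreases to a limit $\mathcal L_\infty$, and exactly one of the following holds.*

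*(i) **Convergence.** The iterates converge to a critical point.*

*(ii) **Sparsification.** For some $w\in\mathcal W$,*

$$p_t=w\log t+O(\log\log t),\qquad \lim_{t\to\infty}\eta t\,\big(\mathcal L(p_t)-\mathcal L_\infty\big)=\|w\|^2,$$

*and $\langle w,p_t-w\log t\rangle$ converges.*

**Remark 1.** For the loss (1), $\mathcal W$ depends on the keys alone. Changing the labels, values or initialization can only switch the leading constant among finitely many numbers. If the keys are rational, that constant is rational.

**Remark 2.** Suppose further weights are trained together with $p$ by GD and stay in a compact box $Q$. Suppose also that $\Phi$ satisfies Assumption A jointly in these weights. Then Theorem 1 still holds, with $\Lambda$ taken over $\mathbb R^d\times Q$ and with $\mathcal W$ depending also on $Q$ (Appendix D.3).

**Corollary 1 (Power laws for attention and curvature).** *In case (ii), let $\Delta_{ij}=\max_l\langle k_{il},w\rangle-\langle k_{ij},w\rangle$. Then*

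$$a_{ij}(p_t)=t^{-\Delta_{ij}}(\log t)^{O(1)}.$$

*Some $\Delta_{ij}$ is positive. The smallest positive one, $\Delta_{\min}$, is at most $1$, and $\|\nabla^2\mathcal L(p_t)w\|\le t^{-\Delta_{\min}+o(1)}$.*

**Interpretation.** If GD drives any attention coefficient to zero, we are in case (ii). Linear convergence is then impossible, and halving the loss gap asymptotically doubles the training time. The Hessian degenerates in the direction in which the iterates must travel.

Short steps account for this delay. By Lemma 2, the loss approaches its limit exponentially fast along any curve with $d\mathcal L/ds\le-\|\nabla\mathcal L\|$, such as normalized or sign gradient flow. This comparison concerns continuous time only.

### 3.2 A Finite-Time Speed Limit

A teacher with large finite weights may eventually lead to case (i). To treat the long period before convergence, consider updates of the form

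$$s_t=\sum_{i=1}^NK_i^\top J(a_i(p_t))g_{i,t},\qquad m_{t+1}=\mu m_t+s_t,\qquad p_{t+1}=p_t-m_{t+1}, \tag{2}$$

with $m_0=0$ and $0\le\mu<1$. The signals $g_{i,t}\in\mathbb R^n$ are arbitrary. They absorb the step size, the minibatch, the loss and all later layers, however those layers are trained. Assumption A is not needed.

Let $D$ be the set of nonzero differences $k_{ij}-k_{il}$, assumed nonempty, and let $\rho=\max_{\delta\in D}\|\delta\|$. Let $\chi\in[1,\infty)$ be the least constant such that

$$\rho\|x\|\le\chi\max_{\delta\in S}|\langle\delta,x\rangle|\qquad\text{for all nonempty }S\subseteq D\text{ and all }x\in\operatorname{span}S.$$

**Theorem 2 (Logarithmic speed limit).** *For $T\ge1$ let $B=\sum_{t<T}\sum_i\|g_{i,t}\|_\infty$ and $b=\max_{t<T}\|s_t\|$. Every sequence (2) satisfies*

$$\rho\|p_T-p_0\|\le3(2\chi)^d\left[\log\Big(1+\frac{2n\rho^2B}{1-\mu}\Big)+2+\frac{2\rho b}{(1-\mu)^2}\right].$$

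Define the attention ratio $R(p)=\max_{i,j,l}a_{ij}(p)/a_{il}(p)$. Since $R(p_T)\le R(p_0)e^{\rho\|p_T-p_0\|}$, bounded signals let this ratio grow at most polynomially in $T$.

**Corollary 2 (Global slowdown in the underparameterized regime).** *Consider (1) with $N>d$, $n\ge2$, $W$ invertible and $v\neq0$. Fix $p^\star\ne0$. For Lebesgue-almost every $(X_1,\dots,X_N)$ the following hold.*

*(i) Fix $p_0$, $\eta>0$ and $\mu\in[0,1)$. There are $c,C>0$ such that, for every $\beta>0$, every run of minibatch GD with momentum $\mu$ and step sizes in $[0,\eta]$ on the labels $y_i=\phi(\beta K_ip^\star)^\top X_iv$ satisfies*

$$\mathcal L(p_T)\ge cT^{-C}\qquad\text{for all }1\le T\le c\,R(\beta p^\star)^c.$$

*(ii) For the hard-attention labels obtained as $\beta\to\infty$, the loss has infimum $0$. There is $\varepsilon>0$ such that every GD run with $\eta\Lambda<2$ whose loss falls below $\varepsilon$ satisfies $\mathcal L(p_t)\sim\|w\|^2/(\eta t)$ for some $w\in\mathcal W$.*

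**Remark 3.** Anonymous observes stagnation at large attention ratios in this regime, and explains it near the minimizer under subspace and value-margin conditions. Part (i) needs neither these conditions nor a start near the minimizer.

## 4 Examples

In each example $n=2$, $N=d$, and the keys are chosen so that the second token in row $i$ receives attention $x_i=1/(1+e^{p_i})$. Here $p_i$ denotes the $i$-th coordinate of $p$.

**Finitely many constants.** Let $d=1$ and $\mathcal L=\frac12(x_1-y)^2$. GD converges for $0<y<1$. For $y=0$ the step is asymptotic to $\eta e^{-2p}$, so $w=\frac12$ and the gap is asymptotic to $1/(4\eta t)$. For every $y<0$ the step is asymptotic to $\eta|y|e^{-p}$, so $w=1$ and the gap is asymptotic to $1/(\eta t)$. By symmetry, the values of $w$ that occur are $\pm\frac12$ and $\pm1$.

**The remainder is sharp.** Let $d=2$ and $\mathcal L=x_1(1+x_2)$, and start at the origin. Both coordinates increase. The increments of $e^{p_1}$ are of order $1$, and those of $e^{p_2}$ are of order $x_1\asymp1/t$. Thus $p_1=\log t+O(1)$ and $p_2=\log\log t+O(1)$.

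**Smoothness is not enough.** The loss $e^{-1/x_1}$ is smooth but not analytic at $x_1=0$. Under gradient flow, $z=e^p$ obeys $\dot z=z^2e^{-1-z}$, so $p\sim\log\log t$.

## 5 Conclusion

For one softmax layer with fixed keys and an analytic loss, every divergent run of stable GD has the same asymptotic form. The scores grow like $\log t$ and the loss gap falls like $1/t$, with the two leading constants determined by one vector from a finite set.

Theorem 1 does not say which $w$ is selected, when the asymptotic regime begins, or whether $\mathcal L_\infty$ is the global infimum. The constant in Theorem 2 is exponential in $d$. We do not cover separately trained key and query factors or trained inputs to the layer, and we prove nothing about Adam.

## References

P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.

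D. Alessandrini. Logarithmic limit sets of real semi-algebraic sets. *Adv. Geom.* 13, 2013.

Anonymous. Softmax-induced ill-conditioning in transformer models. Manuscript under review.

H. D. Block, S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS* 26, 1970.

D. D'Acunto, V. Grandjean. A gradient inequality at infinity for tame functions. *Rev. Mat. Complut.* 18, 2005.

T. Do, A. Jentzen, B. Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.

L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

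G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514, 2026.

Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.

J. Kranz, D. Gallon, S. Dereich, A. Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572, 2025.

F. Kunstner, J. Chen, J. W. Lavington, M. Schmidt. Noise is not the main factor behind the gap between SGD and Adam on transformers, but sign descent might be. *ICLR*, 2023.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.

Y. Liu, S. Kangaslahti, J. Gore. Emergent one-third scaling law as attention tries to concentrate. arXiv:2609.32100, 2026.

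S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les équations aux dérivées partielles*, CNRS, 1963.

K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

R. Meshulam. On products of contractions. *Discrete Math.* 154, 1996.

C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68, 1994.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.

D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023a.

D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. *NeurIPS*, 2023b.

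A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

B. Vasudeva, P. Deora, C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.

## A Related Work

**Dynamics of Attention.** For nonlinear heads, Tarzanagh et al. (2023a) propose and test a decomposition of the weights into a directional part and a finite part. Theorem 1 gives a decomposition for all analytic heads, and Section 4 shows that its second part can be unbounded. We do not identify $w$ with the solution of their SVM. Vasudeva et al. (2024) derive logarithmic growth for plain GD on a two-token example. Varre et al. (2026) study sparsification when values and free logits are trained jointly. Goel et al. (2026) prove fast convergence for a preconditioned method. Liu et al. (2026) report $t^{-1/3}$ loss curves for concentrating attention. Theorem 1 concerns the final regime, in which $t\to\infty$ with a finite set of keys fixed.

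**Logarithmic Growth.** Soudry et al. (2018) proved the expansion $w\log t+O(\log\log t)$ for separable logistic regression, and our second example adapts their degenerate case. Mei et al. (2020) proved $\Theta(1/t)$ rates for tabular softmax policy gradient. Lyu & Li (2020) and Ji & Telgarsky (2020) treat homogeneous networks, and the ratio $G_t/r_t$ below is an analogue of their normalized margin. Our losses need not be convex or come from a homogeneous model, and their exponential terms may cancel.

**Tame Geometry.** The proof of Lemma 2 uses the method of definable curves of small gradient (Kurdyka, 1998). The lemma is a version in exponential coordinates of the Bochnak–Łojasiewicz inequality at infinity (D'Acunto & Grandjean, 2005). Step 1 of Appendix D.2 uses the trapping argument of Absil et al. (2005). Kranz et al. (2025) study divergent definable flows. Limit directions of flows are treated by Kurdyka et al. (2000) and Do et al. (2026), without growth rates or leading constants for our losses. Lemma 4 is motivated by the polyhedral structure of logarithmic limit sets (Alessandrini, 2013).

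**Cycling Theorems.** Lemma 5 is a variant of the perceptron cycling theorem (Block & Levin, 1970) and of the boundedness of products of affine projections (Meshulam, 1996). Induction on dimension is the classical way to prove such results.

## B Proof of Lemma 1

Part 1 is the identity $x^\top J(a)g=\sum_{j<l}a_ja_l(x_j-x_l)(g_j-g_l)$, applied to each column $x$ of $K_i$. Part 2 follows from $a_{ij}/a_{il}=e^{\langle k_{ij}-k_{il},p\rangle}$.

For part 3, the derivative of $a_{ij}$ along $q$ is $\sum_la_{ij}a_{il}\langle k_{ij}-k_{il},q\rangle$. Both $\mathcal L$ and $\nabla\mathcal L=\sum_iK_i^\top J(a_i)\nabla_{a_i}\Phi$ are $C^1$ functions of $a$ near a compact set. The chain rule gives the bound. ∎

## C Proof of Lemma 2

### C.1 Tools

For a subfield $\mathbb F\subseteq\mathbb R$, let $\mathbb R_{\rm an}^{\mathbb F}$ be the real field expanded by all analytic functions restricted to compact boxes and by the powers $x\mapsto x^\lambda$ on $x>0$, for $\lambda\in\mathbb F$. Let $\mathbb R_{\rm an,exp}$ be its further expansion by $\exp$. Definability always allows real parameters. We use three published facts.

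**(F1)** These structures are o-minimal, and one-variable functions definable in $\mathbb R_{\rm an,exp}$ are piecewise analytic (van den Dries & Miller, 1994). O-minimality has the following consequences (van den Dries, 1998).

- Points can be chosen definably from definable families of nonempty sets.
- Countable definable sets are finite.
- In a definable family of one-variable functions, each member is $C^1$ and weakly monotone on the intervals left after deleting a uniformly bounded number of points.
- If all fibers of a definable set over $\mathbb R^d$ have dimension at most $k$, then the set and its projections have dimension at most $d+k$.

**(F2)** If $f:(s_0,\infty)\to\mathbb R$ is definable in $\mathbb R_{\rm an}^{\mathbb F}$ and is not eventually zero, then $f(s)/s^\lambda$ has a finite nonzero limit for some $\lambda\in\mathbb F$ (Miller, 1994; van den Dries & Miller, 1996). Moreover $sf'(s)/f(s)\to\lambda$, since this limit exists by monotonicity and l'Hôpital's rule identifies it.

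**(F3)** If $f$ is analytic near a compact set and $\ell\in\mathbb R$, there are $c>0$ and $\lambda\in(0,1)$ such that $\|\nabla f\|\ge c|f-\ell|^\lambda$ at all points of the set where $|f-\ell|\le c$ (Łojasiewicz, 1963).

Call a function of $p$, possibly with further arguments, *$\mathbb F$-tame* if it is definable in $\mathbb R_{\rm an}^{\mathbb F}$ after the substitution $x=e^p$. Derivatives of tame functions are tame, because $\partial_{p_j}=x_j\partial_{x_j}$. Each $a_{ij}$ is a ratio of sums of monomials in $x$ with exponents in $\mathbb K$. Hence $\mathcal L$ is $\mathbb K$-tame jointly in $(p,y)$. The field $\mathbb K$ is countable.

### C.2 The inequality

We prove the lemma for any $\mathbb R$-tame family $f_y$ of $C^1$ functions on $\mathbb R^d$. For $\varepsilon>0$ let

$$S(y,\varepsilon)=\{f_y(p):\|\nabla f_y(p)\|\le\varepsilon\}.$$

We claim that, for some $A$, every interval contained in any $S(y,\varepsilon)$ has length at most $A\varepsilon$.

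Suppose not. For every $s\ge1$ we can then choose $y,\varepsilon,\ell$, definably in $s$, with $[\ell,\ell+s\varepsilon]\subseteq S(y,\varepsilon)$. We can also choose points $p(s,\tau)$ for $\tau\in[0,1]$, with $x(s,\tau)=e^{p(s,\tau)}$ definable, such that

$$f_y(p(s,\tau))=\ell+\tau s\varepsilon,\qquad\|\nabla f_y(p(s,\tau))\|\le\varepsilon.$$

By (F1) there are a constant $c>0$ and a definably chosen interval $[\tau_1(s),\tau_2(s)]$ of length at least $c$ on which all coordinates of $p(s,\cdot)$ are $C^1$ and monotone. On this interval the chain rule gives $s\le\|\partial_\tau p\|_1$. Integrating,

$$cs\le\sum_{j=1}^d\left|\log\frac{x_j(s,\tau_2(s))}{x_j(s,\tau_1(s))}\right|.$$

Each ratio is a positive definable function of $s$, so the right side is $O(\log s)$ by (F2). This contradiction proves the claim.

On the range of $f_y$, which is an interval, define $\psi_y(\ell)=\inf\{\|\nabla f_y(p)\|:f_y(p)=\ell\}$. Let $Z_y$ consist of $0$, the finite endpoints of the range, and the points deleted in (F1) for $\psi_y$. Its size is bounded uniformly in $y$.

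Let $\ell=f_y(p)$ and suppose $r=\operatorname{dist}(\ell,Z_y)>0$. Then $\psi_y$ is monotone on $(\ell-r,\ell+r)$, so $\psi_y\le\psi_y(\ell)$ on one half of this interval. That half lies in $S(y,\varepsilon)$ for every $\varepsilon>\psi_y(\ell)$. Therefore $r\le A\psi_y(\ell)\le A\|\nabla f_y(p)\|$. ∎

## D Proof of Theorem 1

We study the graph of $G=-\log(\mathcal L-\mathcal L_\infty)$. Near any ray at infinity, its tangent planes contain that ray's direction up to an exponentially small error. This lets us subtract a linear function from $G$ and keep an almost increasing quantity, which controls the motion across the ray.

### D.1 Geometry of the loss at infinity

Fix $y$ and $\ell\in\mathbb R$, and put $H=\mathcal L-\ell$.

**Lemma 3.** *There are $C_0>0$ and $\lambda\in(0,1)$ such that $0<H(p)\le e^{-C_0(1+\|p\|)}$ implies $\|\nabla\mathcal L(p)\|\ge H(p)^{1-\lambda}$.*

*Proof.* For $s\ge e$ and $\varepsilon>0$ let

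$$\psi(s,\varepsilon)=\min\Big\{1,\ \inf\{\|\nabla\mathcal L(p)\|:\|p\|_\infty\le\log s,\ H(p)=\varepsilon\}\Big\}.$$

This function is definable in $\mathbb R_{\rm an}^{\mathbb K}$. By (F2) and (F3), $\psi(s,\varepsilon)\sim c(s)\varepsilon^{\lambda(s)}$ as $\varepsilon\downarrow0$, with $c(s)>0$, $\lambda(s)\in\mathbb K$ and $\lambda(s)<1$. The function $\lambda(s)=\lim_{\varepsilon\downarrow0}\varepsilon\,\partial_\varepsilon\psi/\psi$ is definable and has countable range, so its range is finite. Choose a rational $\lambda\in(0,1)$ with $\lambda(s)<1-\lambda$ for all $s$.

Let $\varepsilon_*(s)$ be the supremum of those $\varepsilon'\le1$ for which $\psi(s,\varepsilon)\ge\varepsilon^{1-\lambda}$ on $(0,\varepsilon')$. It is positive, nonincreasing and definable. By (F2), $\varepsilon_*(s)>s^{-C_0}$ for all $s\ge e$ if $C_0$ is large. Take $s=e^{1+\|p\|}$. ∎

On $\{H>0\}$ put

$$G=-\log H,\qquad P(p)=(p,G(p)),\qquad\nu(p)=\frac{(\nabla G(p),-1)}{\sqrt{1+\|\nabla G(p)\|^2}}.$$

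Thus $\nu(p)$ is a unit normal to the graph of $G$. Both $e^P=(e^p,1/H)$ and $\nu$ are $\mathbb K$-tame. Let $\mathcal T$ be the set of limits of $(P(p)/\|P(p)\|,\nu(p))$ along sequences with $\|P(p)\|\to\infty$. It is definable in $\mathbb R_{\rm an,exp}$.

**Lemma 4.** *(i) If $(\Theta,\bar\nu)\in\mathcal T$, then $\Theta$ lies in the real span of $\bar\nu^\perp\cap\mathbb K^{d+1}$.*

*(ii) For each unit vector $\Theta_0\in\mathbb R^{d+1}$ there is $c>0$ such that*

$$|\langle\nu(p),\Theta_0\rangle|\le e^{-c\|P(p)\|}$$

*whenever $\|P(p)\|\ge1/c$ and $P(p)/\|P(p)\|$ is within distance $c$ of $\Theta_0$.*

*Proof.* (i) Let $\mathcal C$ be a closed rational polyhedral cone with $\Theta$ in its interior. For each $s\ge1$ some $p$ satisfies

$$P(p)\in\mathcal C,\qquad\|P(p)\|_\infty\ge\log s,\qquad\|\nu(p)-\bar\nu\|\le1/s.$$

The first two conditions are semialgebraic in $(s,e^P)$. We may therefore choose $p(s)$ with $e^{P(p(s))}$ definable in $\mathbb R_{\rm an}^{\mathbb K}$. Applying (F2) to each coordinate gives $\Xi\in\mathbb K^{d+1}$ with

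$$\frac{P(p(s))}{\log s}\to\Xi,\qquad s\frac{d}{ds}P(p(s))\to\Xi.$$

The first limit shows that $\Xi\in\mathcal C\setminus\{0\}$. The derivative of $P(p(s))$ is orthogonal to $\nu(p(s))$, so the second limit shows that $\Xi\perp\bar\nu$. Now shrink $\mathcal C$ to the ray through $\Theta$. The normalized vectors $\Xi$ tend to $\Theta$, and linear subspaces are closed, which proves (i).

(ii) We first show that $\bar\nu\perp\Theta_0$ for all $(\Theta,\bar\nu)\in\mathcal T$ with $\Theta$ in some neighborhood of $\Theta_0$. Otherwise, definable choice in $\mathbb R_{\rm an,exp}$ gives $(\Theta(z),\bar\nu(z))\in\mathcal T$ for $0<z<z_0$, with

$$\|\Theta(z)-\Theta_0\|\le z,\qquad\langle\bar\nu(z),\Theta_0\rangle\ne0.$$

After decreasing $z_0$, the curve $\Theta(z)$ is analytic. By (i), it satisfies $\Theta(z)\in\Sigma_z\subseteq\bar\nu(z)^\perp$, where $\Sigma_z$ is spanned by vectors of $\mathbb K^{d+1}$. There are only countably many such subspaces, so one of them, $\Sigma$, equals $\Sigma_z$ for uncountably many $z$. By analyticity the whole curve lies in $\Sigma$, and hence so does $\Theta_0$. Any $z$ with $\Sigma_z=\Sigma$ now gives $\bar\nu(z)\perp\Theta_0$, a contradiction.

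Choose a closed rational polyhedral cone $\mathcal C$ with $\Theta_0$ in its interior whose unit vectors lie in this neighborhood. Let

$$\psi(s)=\sup\{|\langle\nu(p),\Theta_0\rangle|:P(p)\in\mathcal C,\ \|P(p)\|_\infty\ge\log s\},$$

with $\sup\emptyset=0$. By compactness and what we just proved, $\psi(s)\to0$. It is definable in $\mathbb R_{\rm an}^{\mathbb K}$, so (F2) gives $\psi(s)\le s^{-c}$ for large $s$. Take $\log s=\|P(p)\|_\infty$ and decrease $c$. ∎

### D.2 The trajectory

**Step 1: the dichotomy.** Let $\alpha=1-\eta\Lambda/2>0$. Taylor's theorem gives

$$\mathcal L(p_t)-\mathcal L(p_{t+1})\ge\alpha\eta\|\nabla\mathcal L(p_t)\|^2. \tag{3}$$

The loss is bounded, so it converges and the gradients tend to zero. If it reaches $\mathcal L_\infty$ in finite time, the iterates stop at a critical point. Assume otherwise, and take $\ell=\mathcal L_\infty$ in D.1. Write $H_t=H(p_t)$, $G_t=G(p_t)$, and

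$$r_t=\|p_t\|,\qquad\xi_t=\nabla G(p_t),\qquad u_t=\eta H_t,\qquad l_t=\|p_{t+1}-p_t\|.$$

Then $p_{t+1}-p_t=u_t\xi_t$, and both $u_t$ and $l_t$ tend to zero. From now on all times are large.

Lemma 2 shows that $\mathcal L_\infty\in Z_y$. As $Z_y$ is finite, it also gives $H_t\le A\|\nabla\mathcal L(p_t)\|$, that is, $\|\xi_t\|\ge1/A$. By (3),

$$G_{t+1}-G_t\ge\frac{H_t-H_{t+1}}{H_t}\ge\alpha u_t\|\xi_t\|^2,\qquad\frac1{H_{t+1}}-\frac1{H_t}\ge\frac{\alpha\eta}{A^2}.$$

Consequently

$$u_t\le Al_t,\qquad l_t\le\frac A\alpha(G_{t+1}-G_t),\qquad G_t\ge\log t-C. \tag{4}$$

Suppose $G_t\ge C_0(2+r_t)$ at some time with $H_t^\lambda\le\alpha\lambda$. For $\tau\ge t$, Lemma 3 applies as long as $\|p_\tau-p_t\|\le1$. Together with (3) and concavity it gives

$$l_\tau\le\frac{H_\tau-H_{\tau+1}}{\alpha H_\tau^{1-\lambda}}\le\frac{H_\tau^\lambda-H_{\tau+1}^\lambda}{\alpha\lambda}.$$

These bounds sum to at most $1$. By induction the trajectory stays in the ball and has finite length, which is case (i).

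Otherwise $G_t<C_0(2+r_t)$ for all large $t$. Summing the middle inequality of (4) gives the reverse comparison, so

$$r_t\to\infty,\qquad cr_t\le G_t\le Cr_t. \tag{5}$$

We show that (5) implies case (ii).

**Step 2: a second Lyapunov function.** Let $\gamma=\limsup G_t/r_t\in(0,\infty)$. Choose times $t_k\to\infty$ with $G_{t_k}/r_{t_k}\to\gamma$ and $p_{t_k}/r_{t_k}\to\theta$. Define

$$q=\gamma\theta,\qquad V(p)=G(p)-\langle q,p\rangle,\qquad V_t=V(p_t),$$

$$\zeta_t=\nabla V(p_t)=\xi_t-q,\qquad\omega_t=\|p_t/r_t-\theta\|.$$

Appendix C.2 applies to the $\mathbb R$-tame function $H(p)e^{\langle q,p\rangle}$, which equals $e^{-V}$ where $H>0$. It gives a finite set $\tilde Z$ with $\min_{z\in\tilde Z}|1-ze^{V_t}|\le C\|\zeta_t\|$. For $z\le0$ we have $|1-ze^{V_t}|\ge1$. For $z>0$ we have $|1-ze^{V_t}|\ge\frac12\min\{1,|V_t+\log z|\}$. Hence there are a finite nonempty set $Z'$ and a constant $A'$ with

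$$\min\{1,\operatorname{dist}(V_t,Z')\}\le A'\|\zeta_t\|. \tag{6}$$

Call $t$ *good* if $\omega_t\le\varepsilon_0$ and $|G_t/r_t-\gamma|\le\varepsilon_0$. We fix $\varepsilon_0\le\min\{1/2,\alpha/(4A'\gamma)\}$ so small that, at large good times,

$$|\langle q,\zeta_t\rangle|\le Ce^{-cr_t}(1+\|\zeta_t\|),\qquad\sup_{p\in[p_t,p_{t+1}]}\|\nabla^2\mathcal L(p)q\|\le Ce^{-cr_t}. \tag{7}$$

The first bound is Lemma 4(ii) with $\Theta_0$ proportional to $(q,\gamma^2)$, because $\langle(\xi_t,-1),(q,\gamma^2)\rangle=\langle q,\zeta_t\rangle$. The second follows from parts 2 and 3 of Lemma 1. Indeed, each key difference $\delta$ either is orthogonal to $q$ or satisfies $|\langle\delta,p\rangle|\ge cr_t$ on the segment.

By Taylor's theorem, for some point $p'$ of the segment,

$$G_{t+1}-G_t\ge\frac{H_t-H_{t+1}}{H_t}=u_t\|\xi_t\|^2-\frac{\eta u_t}2\xi_t^\top\nabla^2\mathcal L(p')\xi_t.$$

By (7), the quadratic form is at most $\Lambda\|\zeta_t\|^2+Ce^{-cr_t}(1+\|\zeta_t\|)$. Also $\|\xi_t\|^2-\langle q,\xi_t\rangle=\|\zeta_t\|^2+\langle q,\zeta_t\rangle$, and $u_t(1+\|\zeta_t\|)\le Cl_t$ by (4). So at good times

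$$V_{t+1}-V_t\ge\alpha u_t\|\zeta_t\|^2-\epsilon_t,\qquad|\langle q,p_{t+1}-p_t\rangle-\gamma^2u_t|\le\epsilon_t, \tag{8}$$

where $\epsilon_t=C_1l_te^{-c_1r_t}$ for fixed $c_1,C_1>0$.

Use this formula to define $\epsilon_t$ at all large times, good or not. By (5) and $l_\tau\to0$ we have $r_\tau\ge cG_{\tau+1}$. Hence (4) gives

$$E_t:=\sum_{\tau\ge t}\epsilon_\tau\le C\sum_{\tau\ge t}(G_{\tau+1}-G_\tau)e^{-cG_{\tau+1}}\le C\int_{G_t}^\infty e^{-cg}\,dg\le Ct^{-c}. \tag{9}$$

Put $\hat V_t=V_t-E_t$. At good times,

$$\hat V_{t+1}-\hat V_t\ge\alpha u_t\|\zeta_t\|^2. \tag{10}$$

**Step 3: all large times are good.** Let $s=t_k$ with $k$ large, so that $s$ is good. Suppose $t>s$ and all times in $[s,t)$ are good. Let $\Pi$ be the projection onto $\theta^\perp$. Then $\Pi(p_{\tau+1}-p_\tau)=u_\tau\Pi\zeta_\tau$, so we estimate $\sum_{s\le\tau<t}u_\tau\|\zeta_\tau\|$.

By (10), the steps with $A'\|\zeta_\tau\|\ge1$ contribute at most $(A'/\alpha)(\hat V_t-\hat V_s)$.

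At the other steps, (6) and (9) place $\hat V_\tau$ in a fixed bounded interval. Since $\hat V$ is nondecreasing on $[s,t]$, (10) bounds the sum of $u_\tau\|\zeta_\tau\|^2$ over all but the last of these steps by a constant. The last term is at most $u_\tau/A'^2$. Moreover $\sum_{s\le\tau<t}u_\tau\le Cr_t$ by (4) and (5). By Cauchy–Schwarz, these steps contribute at most $C\sqrt{r_t}$. Thus

$$\|\Pi p_t\|\le\|\Pi p_s\|+\frac{A'}\alpha(\hat V_t-\hat V_s)+C\sqrt{r_t}. \tag{11}$$

Write $o_k(1)$ for quantities that tend to zero as $k\to\infty$, uniformly in $t\ge t_k$. Since $G_t$ is nondecreasing, (5) gives $r_t\ge cr_s$. By the choice of $t_k$, both $\|\Pi p_s\|/r_t$ and $\hat V_s/r_t$ are therefore $o_k(1)$. The definition of $\gamma$ as an upper limit gives

$$\frac{V_t}{r_t}=\frac{G_t}{r_t}-\gamma+\frac\gamma2\omega_t^2\le o_k(1)+\frac\gamma2\omega_t^2. \tag{12}$$

As $t-1$ is good and the steps tend to zero, $\omega_t\le2\varepsilon_0\le1$. This implies $\omega_t\le2\|\Pi p_t\|/r_t$. By (11) and (12),

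$$\omega_t\le o_k(1)+\frac{A'\gamma}\alpha\omega_t^2\le o_k(1)+\frac12\omega_t.$$

So $\omega_t=o_k(1)$. The equality in (12) and $\hat V_t\ge\hat V_s$ then give $G_t/r_t\ge\gamma-o_k(1)$. Hence $t$ is good, provided $k$ exceeds a threshold independent of $t$.

By induction all large times are good. Letting $k\to\infty$ in the same estimates gives $\omega_t\to0$, $G_t/r_t\to\gamma$ and $V_t=o(r_t)$.

**Step 4: the loss.** The sequence $\hat V_t$ is eventually nondecreasing. Suppose it tends to infinity. Then (6) gives $\|\zeta_t\|\ge1/A'$ eventually, so

$$l_t\le u_t(\gamma+\|\zeta_t\|)\le Cu_t\|\zeta_t\|^2\le C(\hat V_{t+1}-\hat V_t).$$

Summing yields $r_t\le C\hat V_t+C=o(r_t)$, which is impossible. Thus $V_t$ has a finite limit $V_\infty$, and $\sum_tu_t\|\zeta_t\|^2<\infty$.

Let $U_t=\sum_{\tau<t}u_\tau$. By (8) and (9), $\langle q,p_t\rangle-\gamma^2U_t$ converges, and hence so does $G_t-\gamma^2U_t$. Since $u_t=\eta e^{-G_t}$, we get $u_te^{\gamma^2U_t}\to c_*$ for some $c_*\in(0,\infty)$. As $u_t\to0$,

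$$e^{\gamma^2U_{t+1}}-e^{\gamma^2U_t}=e^{\gamma^2U_t}(e^{\gamma^2u_t}-1)\to\gamma^2c_*.$$

Therefore $e^{\gamma^2U_t}\sim\gamma^2c_*t$, and $tu_t\to\gamma^{-2}$.

Set $w=\theta/\gamma$. We have shown that $\eta tH_t\to\|w\|^2$. Also $\gamma^2U_t-\log t$ converges and $\langle q,w\rangle=1$, so $\langle q,p_t-w\log t\rangle$ converges.

**Step 5: the remainder.** Since $\sum u_t=\infty$ and $\sum u_t\|\zeta_t\|^2<\infty$, a subsequence of $\zeta_t$ tends to zero. By (6), $V_\infty\in Z'$, and then $|V_\tau-V_\infty|\le A'\|\zeta_\tau\|$ for large $\tau$.

The numbers $z_\tau=V_\infty-\hat V_\tau$ eventually decrease to zero. By (9) and $U_\tau\asymp\log\tau$, they satisfy $z_\tau\le A'\|\zeta_\tau\|+1/U_\tau$.

Fix $t$ and consider $\sum_{\tau<t}u_\tau\|\zeta_\tau\|$, omitting a fixed number of initial terms. The steps with $\|\zeta_\tau\|\le1/U_\tau$ contribute at most $\sum u_\tau/U_\tau=O(\log U_t)$. At every other step $z_\tau+1/U_t\le(A'+2)\|\zeta_\tau\|$, so (10) gives

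$$u_\tau\|\zeta_\tau\|\le C\frac{z_\tau-z_{\tau+1}}{z_\tau+1/U_t}\le C\log\frac{z_\tau+1/U_t}{z_{\tau+1}+1/U_t}.$$

These logarithms are nonnegative for every large $\tau$, and their full sum telescopes to $O(\log U_t)$. Hence $\|\Pi p_t\|=O(\log\log t)$. With Step 4, this gives $p_t=w\log t+O(\log\log t)$.

**Step 6: finitely many limits.** Call a vector $q\ne0$ *admissible* if, for some $y\in\mathcal Y$ and $\ell\in\mathbb R$, there is a sequence in $\{H>0\}$ along which

$$\|p\|\to\infty,\qquad\frac p{\|p\|}\to\frac q{\|q\|},\qquad\frac{G(p)}{\|p\|}\to\|q\|,\qquad\nabla G(p)\to q.$$

The vector $q$ of Step 2 is admissible, by Step 3 and the subsequence in Step 5.

Let $q$ be admissible. By Lemma 4(i), $(q,\|q\|^2)$ is a real linear combination of vectors $(b_j,g_j)\in\mathbb K^d\times\mathbb K$ with $\langle q,b_j\rangle=g_j$. Select a basis of the span of the $b_j$ from among them. Let $F$ have this basis as columns, and let $g$ list the corresponding $g_j$. Then $q$ lies in the range of $F$ and $F^\top q=g$. Therefore

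$$q=F(F^\top F)^{-1}g\in\mathbb K^d.$$

The admissible vectors thus form a countable set. This set is definable in $\mathbb R_{\rm an,exp}$, since the existence of such a sequence is a first-order condition. It is finite by (F1). Take $\mathcal W=\{q/\|q\|^2:q\text{ admissible}\}$. ∎

### D.3 Further bounded weights

For Remark 2, replace the parameter space by the closed convex set $\mathbb R^d\times Q$ throughout Appendices C and D. Tameness is preserved because the logarithm is a restricted analytic function on $e^Q$. The sets used in Lemma 3 remain compact. In Step 2, the vector $q$ has zero component in the bounded coordinates, so Lemma 1(3) holds for this $q$ with the same proof. No other step changes.

## E Proof of Corollary 1

The coefficient $a_{ij}(p)$ is within a factor $n$ of $\exp(\langle k_{ij},p\rangle-\max_l\langle k_{il},p\rangle)$. Substituting the expansion of $p_t$ gives the first claim.

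If every $\Delta_{ij}$ were zero, Lemma 1(3) would give $\langle\nabla\mathcal L,w\rangle=0$, contradicting $\langle w,p_t\rangle\to\infty$. Whenever $\langle k_{ij}-k_{il},w\rangle\ne0$, one of $\Delta_{ij},\Delta_{il}$ is positive, so $a_{ij}a_{il}\le t^{-\Delta_{\min}+o(1)}$. By Lemma 1(3), the same bound holds for $\|\nabla^2\mathcal L(p_t)w\|$ and for $|\langle\nabla\mathcal L(p_t),w\rangle|$. The latter sequence is not summable, so $\Delta_{\min}\le1$. ∎

## F Proof of Theorem 2

**Lemma 5.** *Let $z_0,\dots,z_T\in\mathbb R^d$, $D_t\subseteq D$ and $h'\ge0$. Suppose that for each $t<T$ we have $z_{t+1}-z_t\in\operatorname{span}D_t$, and that $|\langle\delta,z_t\rangle|$ and $|\langle\delta,z_{t+1}\rangle|$ are at most $h'$ for all $\delta\in D_t$. Then $\rho\|z_T-z_0\|\le2(2\chi)^dh'$.*

*Proof.* Set $M_0=0$ and $M_k=2\chi(h'+M_{k-1})$, so that $M_k\le2(2\chi)^kh'$. We show by induction on $k$ that $\rho\|z_t-z_s\|\le M_k$ whenever $E=\operatorname{span}\bigcup_{s\le\tau<t}D_\tau$ has dimension at most $k$. The case $k=0$ is immediate.

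Let $\dim E=k\ge1$, and let $t'$ be the first index for which $D_s\cup\dots\cup D_{t'}$ spans $E$. For $s\le\tau\le t'$, the induction hypothesis gives $\rho\|z_\tau-z_s\|\le M_{k-1}$. Every $\delta$ in this union therefore satisfies $|\langle\delta,z_s\rangle|\le h'+M_{k-1}$. Writing $\Pi_E$ for the projection onto $E$, the definition of $\chi$ gives

$$\rho\|\Pi_Ez_s\|\le\chi(h'+M_{k-1}).$$

Reversing time gives the same bound for $z_t$. Since $z_t-z_s\in E$, the induction is complete. ∎

Put $b'=b/(1-\mu)^2$ and $\bar p_t=p_t-\frac\mu{1-\mu}m_t$. From (2) and $\|m_t\|\le b/(1-\mu)$,

$$\bar p_{t+1}-\bar p_t=-\frac{s_t}{1-\mu},\qquad\|\bar p_t-p_t\|\le b'.$$

Let $h=\log(1+2n\rho^2B/(1-\mu))$ and $D_t=\{\delta\in D:|\langle\delta,p_t\rangle|\le h\}$. Using Lemma 1(1), write $s_t=s_t'+s_t''$, where $s_t'$ collects the pairs whose key difference lies in $D_t$. Lemma 1(2) and $\sum_{j<l}\max(a_{ij},a_{il})^2\le n$ give

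$$\frac\rho{1-\mu}\sum_{t<T}\|s_t''\|\le\frac{2n\rho^2Be^{-h}}{1-\mu}\le1.$$

Define $z_t=p_0-\sum_{\tau<t}s_\tau'/(1-\mu)$. Then

$$\rho\|z_t-p_t\|\le1+\rho b',\qquad\rho\|z_{t+1}-z_t\|\le1+\rho b'.$$

Thus Lemma 5 applies with $h'=h+2+2\rho b'$. We conclude that

$$\rho\|p_T-p_0\|\le2(2\chi)^dh'+1+\rho b'\le3(2\chi)^dh'.\qquad∎$$

## G Proof of Corollary 2

For almost every dataset, each $K_ip^\star$ has a unique largest entry, at an index $j(i)$. The hard labels are $(X_iv)_{j(i)}$, and the labels at scale $\beta$ differ from them by at most $Ce^{-c\beta}$. Let $\mathcal L^{\rm h}$ be the loss with hard labels. Then $\mathcal L^{\rm h}(\beta p^\star)\to0$, so its infimum is $0$.

**The infimum is not attained.** Fix any indices $j(1),\dots,j(N)$ and consider the set

$$\{(p,X_1,\dots,X_N):\ \phi(X_iWp)^\top X_iv=(X_iv)_{j(i)}\text{ for all }i\},$$

which is definable in $\mathbb R_{\rm an,exp}$. For fixed $p$, the $i$-th equation is analytic in $X_i$. It is not an identity, because its left side is invariant under permutations of the rows and its right side is not. Each fiber over $p$ thus has dimension at most $N(nd-1)$.

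By (F1), the projection of this set to the space of datasets has dimension at most $d+N(nd-1)<Nnd$, so it has measure zero. There are finitely many choices of indices. Hence $\mathcal L^{\rm h}>0$ everywhere for almost every dataset.

**Part (i).** The function $s\mapsto\min_{\|p\|_\infty\le\log s}\mathcal L^{\rm h}(p)$ is positive, nonincreasing and definable in $\mathbb R_{\rm an}^{\mathbb K}$. By (F2), $\mathcal L^{\rm h}(p)\ge ce^{-C\|p\|}$ for all $p$.

Predictions and labels are convex combinations of the entries of $X_iv$. The signals in (2) are therefore bounded uniformly in $\beta$ and in the minibatches. Theorem 2 gives $\|p_T\|\le C(1+\log T)$. By the triangle inequality for the residual vectors,

$$\sqrt{\mathcal L(p_T)}\ge\sqrt{\mathcal L^{\rm h}(p_T)}-Ce^{-c\beta}\ge c_2T^{-C_2}-Ce^{-c\beta}.$$

For a small enough $c_3>0$, the last term is at most half of $c_2T^{-C_2}$ whenever $T\le c_3e^{c_3\beta}$. Since $\log R(\beta p^\star)=\beta\log R(p^\star)$, part (i) follows.

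**Part (ii).** Let $Z$ be the set given by Lemma 2 for $\mathcal L^{\rm h}$. Let $\varepsilon$ be its least positive element, or $1$ if there is none. Step 1 of Appendix D.2 shows that $\mathcal L_\infty\in Z$. A run whose loss falls below $\varepsilon$ therefore has $\mathcal L_\infty=0$. Its iterates cannot converge, because $\mathcal L^{\rm h}$ has no zero. Case (ii) of Theorem 1 applies. ∎
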